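# A Short Proof of the Error Bound for Distributed Regression with Dependent Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Distributed kernel ridge regression cuts a sample into blocks, fits an estimator on each block and averages the results. Zheng, Sun and Pang bounded its error in the $K$-metric for strongly mixing samples. This note proves a stronger bound from one algebraic identity and two short lemmas, both proved in full. The argument needs no regularization function, no separate approximation error estimate and no cited covariance inequality. The original proof uses, without listing it as a hypothesis, that the noise part of each local estimator has mean zero. This condition is made explicit here. It is shown to be unnecessary for the regularity index $\beta=1/2$, while for every $\beta>1/2$ the original theorem is false without it.

## 1. INTRODUCTION

Kernel ridge regression is studied here in the following setting. Let $X$ be a compact metric space and $\rho$ a probability distribution on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=E(y\mid x)$. Let $K$ be a Mercer kernel on $X$ and $H_K$ its reproducing kernel Hilbert space, which is separable. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$.

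Each sample $z_i=(x_i,y_i)$ has distribution $\rho$. Neither independence nor stationarity is required. With $\mathcal M_a^b=\sigma(z_a,\dots,z_b)$, the $\alpha$-mixing coefficients are the nonincreasing numbers

$$\alpha_i=\sup_{k\ge1}\ \sup_{A\in\mathcal M_1^k,\ B\in\mathcal M_{k+i}^\infty}|P(A\cap B)-P(A)P(B)|.$$

For $N=mn$, cut $\{1,\dots,N\}$ into the consecutive blocks $I_j=\{(j-1)n+1,\dots,jn\}$. For $\lambda>0$, the local and global estimators are

$$f_j=\arg\min_{f\in H_K}\Big\{\frac1n\sum_{i\in I_j}(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\},\qquad \bar f=\frac1m\sum_{j=1}^m f_j. \tag{1}$$

For independent samples, see [3, 6]. Sun and Wu [8] treated mixing samples on one machine. The theorem reproved here is Theorem 1 of Zheng, Sun and Pang [10]. Sun and Lin [9] later obtained capacity dependent rates, which this note does not address. The analyses in [8, 9, 10] all rely on the vector-valued covariance inequality of Dehling and Philipp [4].

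The proof in [10] compares $f_j$ with a population regularizer $f_\lambda$ and quotes an estimate for $f_\lambda-f_\rho$. It then separates odd blocks from even ones and expands the bias with the resolvent identity. Here $f_j$ is compared directly with $f_\rho$, which leaves a noise term and a residual. The residual obeys a deterministic inequality. For the noise, only variances of sums are needed, and Bessel's inequality reduces these to the scalar case.

The ingredients have known origins. The splitting into noise and residual, and estimates like Lemma 3.2, are familiar from spectral regularization [2, 3]. The Gaussian sign argument in Lemma 3.1 is the proof of the positive semidefinite case of Grothendieck's inequality; see Rietz [7] and Alon and Naor [1]. As I recall, the proof in [4] uses Grothendieck's inequality, so no novelty is claimed for its link with mixing. The scalar covariance bound is Ibragimov's [5].

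Section 2 states the results, Section 3 proves the two lemmas, and Section 4 proves the error bound. Section 5 gives the learning rates and a counterexample.

## 2. ASSUMPTIONS AND MAIN RESULTS

As in [10], assume that $|y|\le M$ almost surely and that

$$f_\rho=L_K^\beta u_\beta,\qquad \tfrac12\le\beta\le1,\quad u_\beta\in L^2_{\rho_X}, \tag{2}$$

where $L_Kf=\int_X f(x)K_x\,d\rho_X$. Denote the norm of $L^2_{\rho_X}$ by $\|\cdot\|_\rho$.

Let $\varphi_i$ be the orthonormal eigenfunctions of $L_K$ in $L^2_{\rho_X}$ with eigenvalues $\mu_i>0$. Since $\langle L_Ku,f\rangle_K=\langle u,f\rangle_\rho$ for $f\in H_K$, the functions $\sqrt{\mu_i}\varphi_i$ are orthonormal in $H_K$. With $h=\sum_i\langle u_\beta,\varphi_i\rangle_\rho\sqrt{\mu_i}\varphi_i$, condition (2) therefore reads

$$f_\rho=L_K^{\beta-1/2}h,\qquad \|h\|_K\le\|u_\beta\|_\rho. \tag{3}$$

From now on $L_K$ acts on $H_K$. Writing $(K_x\otimes K_x)f=f(x)K_x$, put

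$$T_j=\frac1n\sum_{i\in I_j}K_{x_i}\otimes K_{x_i},\qquad R_j=(T_j+\lambda I)^{-1},\qquad A_k=\frac1k\Big(1+\sum_{i=1}^{k-1}\alpha_i\Big).$$

Then $T_j\ge0$, $ET_j=L_K$ and $\|R_j\|\le1/\lambda$.

Between its displays (15) and (16), the proof in [10] uses the identity

$$Ef_j=E(R_jT_jf_\rho),\qquad j=1,\dots,m. \tag{C}$$

This holds whenever $E(y_i\mid x_k,\ k\in I_j)=f_\rho(x_i)$ for $i\in I_j$. Examples are independent samples, and centered additive noise that is independent of the input sequence but may be serially dependent. Mixing alone does not imply (C).

**Theorem 1.** *Assume $|y|\le M$ almost surely and (2). For all $m,n\ge1$ and $\lambda>0$,*

$$\big(E\|\bar f-f_\rho\|_K^2\big)^{1/2}\le\frac{27\kappa M\sqrt{A_N}}{\lambda}+\|u_\beta\|_\rho\big(\lambda+4\kappa^2\sqrt{A_n}\big)^{\beta-1/2}+\theta, \tag{4}$$

*where $\theta=0$ if (C) holds and $\theta=26\kappa^3M\lambda^{-2}A_n$ otherwise.*

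*In particular, if (C) holds or $\beta=1/2$, then $E\|\bar f-f_\rho\|_K^2$ is at most a constant depending only on $\kappa$, $M$ and $\|u_\beta\|_\rho$ times*

$$\frac{1}{\lambda^2mn}\Big(1+\sum_{i=1}^{n-1}\alpha_i\Big)+\frac{\lambda^{2\beta-5}}{n^2}\Big(1+\sum_{i=1}^{n-1}\alpha_i\Big)^2+\frac1{\lambda^2m}\sum_{1\le l<m/2}\alpha_{(2l-1)n}+\lambda^{2\beta-1}. \tag{5}$$

Expression (5) is the bound of [10, Theorem 1], stated there for $\lambda\le\kappa$. Several exponents and indices are corrupted in the copy of [10] available to me. I have restored them from the derivation in its Section 4, and they agree with the parameter choices in its Section 5.

**Corollary 1.** *Assume in addition (C), $\alpha_i\le ai^{-t}$ with $a,t>0$, and $m=N^s$ with $0<s<1$. Put*

$$\tau=\min\{t,1\},\qquad t_0=\min\Big\{\frac{\tau(1-s)}2,\ \frac{\tau}{2\beta+1}\Big\}.$$

*If $\lambda=N^{-\gamma}$ with $t_0\le\gamma\le\tau/(2\beta+1)$, then*

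$$E\|\bar f-f_\rho\|_K^2=\begin{cases}O\big(N^{-(2\beta-1)t_0}\big),&t\ne1,\\ O\big(N^{-(2\beta-1)t_0}\log N\big),&t=1.\end{cases}$$

**Proposition 1.** *For every $\beta\in(1/2,1]$, the second assertion of Theorem 1 is false without (C), even for strictly stationary, finitely dependent samples.*

## 3. PRELIMINARY LEMMAS

For a random element $\xi$ of a separable real Hilbert space, write $\operatorname{Var}\xi=E\|\xi-E\xi\|^2$. The first lemma serves both within blocks and across blocks.

**Lemma 3.1.** *Let $k,\ell\ge1$. For $1\le j\le k$, let $\xi_j$ be $\mathcal M_{(j-1)\ell+1}^{j\ell}$-measurable, with $\|\xi_j\|\le B$ and $E\|\xi_j\|^2\le\sigma^2$. Then*

$$\operatorname{Var}\Big(\frac1k\sum_{j=1}^k\xi_j\Big)\le\frac{13}{k}\Big(\sigma^2+\frac{B^2}{\ell}\sum_{i=1}^{k\ell-1}\alpha_i\Big).$$

*For $\ell=1$ and $\sigma=B$, the right side equals $13B^2A_k$.*

**Proof.** By projecting onto the first $p$ basis vectors and letting $p\to\infty$, it suffices to work in $\mathbb R^p$. Let $g$ be a standard Gaussian vector, independent of the samples. Write $E_g$ for integration in $g$ alone; $E$, $\operatorname{Var}$ and $\operatorname{Cov}$ are taken with $g$ fixed. Put

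$$s_j=\|\xi_j\|\operatorname{sgn}\langle g,\xi_j\rangle,\qquad F=\sum_j(s_j-Es_j).$$

Rotation invariance gives $E_g(gs_j)=\sqrt{2/\pi}\,\xi_j$. The coordinates of $g$ are orthonormal random variables, so Bessel's inequality gives

$$\frac2\pi\Big\|\sum_j(\xi_j-E\xi_j)\Big\|^2=\|E_g(gF)\|^2\le E_gF^2. \tag{6}$$

For fixed $g$, we have $EF^2=\sum_{j,j'}\operatorname{Cov}(s_j,s_{j'})$. A term with $|j-j'|\le1$ is at most $\sigma^2$. If $|j-j'|=d+1\ge2$, then

$$\operatorname{Cov}(s_j,s_{j'})=\int_{-B}^B\int_{-B}^B\operatorname{Cov}\big(1_{\{s_j>v\}},1_{\{s_{j'}>w\}}\big)\,dv\,dw\le4B^2\alpha_{d\ell}.$$

Since the $\alpha_i$ are nonincreasing,

$$EF^2\le3k\sigma^2+8kB^2\sum_{d=1}^{k-2}\alpha_{d\ell}\le8k\Big(\sigma^2+\frac{B^2}\ell\sum_{i=1}^{k\ell-1}\alpha_i\Big).$$

Take expectations in (6), divide by $k^2$, and use $4\pi<13$. ∎

**Lemma 3.2.** *If $T$ and $L$ are bounded positive self-adjoint operators and $0\le r\le1/2$, then*

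$$\|\lambda(T+\lambda I)^{-1}L^r\|\le(\lambda+\|T-L\|)^r.$$

**Proof.** For a unit vector $w$, let $v=\lambda(T+\lambda I)^{-1}w$. Then $\|v\|\le1$ and $\langle Tv,v\rangle\le\lambda\langle w,v\rangle\le\lambda$. Hölder's inequality for the spectral measure of $L$ gives

$$\|L^rv\|^2\le\langle Lv,v\rangle^{2r}\|v\|^{2-4r}\le(\lambda+\|T-L\|)^{2r}.$$

This bounds the norm of $\lambda L^r(T+\lambda I)^{-1}$, and hence that of its adjoint. ∎

## 4. ERROR BOUND FOR THE DISTRIBUTED LEARNING ALGORITHM

**Proof of Theorem 1.** Let $\varepsilon_j=\frac1n\sum_{i\in I_j}(y_i-f_\rho(x_i))K_{x_i}$. The normal equation for (1) is $(T_j+\lambda I)f_j=T_jf_\rho+\varepsilon_j$. Hence

$$\bar f-f_\rho=\eta-\frac1m\sum_{j=1}^m\lambda R_jf_\rho,\qquad\text{where}\quad\eta=\frac1m\sum_{j=1}^mR_j\varepsilon_j. \tag{7}$$

The vector $(y-f_\rho(x))K_x$ has mean zero and norm at most $2\kappa M$. The operator $K_x\otimes K_x$ has mean $L_K$ and Hilbert–Schmidt norm at most $\kappa^2$, and this norm dominates the operator norm. Lemma 3.1 with $k=n$ and $\ell=1$, applied to the samples of one block, gives

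$$E\|\varepsilon_j\|_K^2\le52\kappa^2M^2A_n,\qquad E\|T_j-L_K\|^2\le13\kappa^4A_n. \tag{8}$$

*The residual.* By (3), Lemma 3.2, Jensen's inequality with $0\le2\beta-1\le1$, and (8),

$$E\|\lambda R_jf_\rho\|_K^2\le\|u_\beta\|_\rho^2\,E(\lambda+\|T_j-L_K\|)^{2\beta-1}\le\|u_\beta\|_\rho^2\big(\lambda+4\kappa^2\sqrt{A_n}\big)^{2\beta-1}. \tag{9}$$

*The noise.* The vector $R_j\varepsilon_j$ depends only on block $j$. Its norm is at most $B=2\kappa M/\lambda$, and by (8) its second moment is at most $13B^2A_n$. Lemma 3.1 with $k=m$ and $\ell=n$, together with $A_n/m\le A_N$, gives

$$\operatorname{Var}\eta\le13B^2\Big(\frac{13A_n}m+A_N\Big)\le182B^2A_N\le\Big(\frac{27\kappa M}{\lambda}\Big)^2A_N. \tag{10}$$

Under (C), $E\eta=0$. Minkowski's inequality in (7), with (9) and (10), now proves (4) with $\theta=0$.

*The case without (C).* It remains only to add $\|E\eta\|_K$, which the centering device of [6, 10] controls. Let $R=(L_K+\lambda I)^{-1}$. Since $E\varepsilon_j=0$,

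$$E(R_j\varepsilon_j)=E\big((R_j-R)\varepsilon_j\big)=E\big(R_j(L_K-T_j)R\varepsilon_j\big).$$

By the Cauchy–Schwarz inequality and (8), this has norm at most $26\kappa^3M\lambda^{-2}A_n$. So (4) holds in general.

*The form (5).* Grouping the terms of $NA_N$ into runs of length $2n$ and using monotonicity gives

$$A_N\le\frac{2A_n}m+\frac2m\sum_{1\le l<m/2}\alpha_{2ln},$$

and $\alpha_{2ln}\le\alpha_{(2l-1)n}$. Also $(1+w)^{2\beta-1}\le2(1+w^4)$ for $w\ge0$, so

$$\big(\lambda+4\kappa^2\sqrt{A_n}\big)^{2\beta-1}\le2\lambda^{2\beta-1}+512\kappa^8\lambda^{2\beta-5}A_n^2.$$

Finally, when $\beta=1/2$, the quantity $\theta^2$ is at most $676\kappa^6M^2$ times the second term of (5). Squaring (4) completes the proof. ∎

## 5. LEARNING RATES AND DISCUSSIONS

**Proof of Corollary 1.** For $t\ne1$ we have $A_k=O(k^{-\tau})$. Since $n=N^{1-s}$,

$$\lambda^{-2}A_N=O\big(N^{-\tau(2\beta-1)/(2\beta+1)}\big)=O\big(N^{-(2\beta-1)t_0}\big),\qquad \lambda+4\kappa^2\sqrt{A_n}=O(N^{-t_0}).$$

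Insert these estimates in (4). For $t=1$ we have $A_k=O(k^{-1}\log(k+1))$, which costs at most a factor $\log N$ in the squared error. ∎

The choice $\gamma=t_0$ is that of [10]. The choice $\gamma=\tau/(2\beta+1)$ gives the same rates with a parameter that does not depend on the number of machines.

The following example plays no part in the proof of Theorem 1. It shows why (C) has to be stated.

**Proof of Proposition 1.** Take $X=\{0,1\}$ and $K(x,x')=xx'$. Then $H_K$ consists of the functions $x\mapsto cx$, with norm $|c|$. For a large integer $\ell$, set $n=\ell^2$, $m=\ell$ and $\lambda=1/\ell$.

At each $k\in\mathbb Z$, start a Poisson$(1/n)$ number of long intervals $\{k,\dots,k+2\ell-1\}$ and a Poisson$(2/n)$ number of short intervals $\{k,\dots,k+\ell-1\}$, all counts being independent. Let $U_i$ and $V_i$ be the numbers of long and short intervals containing $i$. Define

$$y_i=\operatorname{sgn}(U_i-V_i),\qquad x_i=|y_i|,$$

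with $\operatorname{sgn}0=0$. This sequence is strictly stationary. Since $U_i$ and $V_i$ are independent Poisson$(2/\ell)$ variables, symmetry gives $f_\rho=0$. Thus $\kappa=M=1$ and $u_\beta=0$ for all $\ell$ and $\beta$.

By construction, $\alpha_i=0$ for $i\ge2\ell$. Deleting the intervals that start at or before $k$ makes $(z_i)_{i>k}$ independent of $\mathcal M_1^k$, and changes it with probability at most $2\ell\cdot3/n=6/\ell$. Hence $\alpha_i\le6/\ell$ for all $i$, and $\sum_i\alpha_i\le12$. Expression (5) is therefore at most

$$13\ell^{-1}+170\,\ell^{1-2\beta},$$

which tends to zero for $\beta>1/2$.

On the other hand, $f_1(x)=cx$ with

$$c=\frac{\sum_{i=1}^ny_i}{\sum_{i=1}^nx_i+\ell}.$$

Let $U$ and $V$ count the long and short intervals starting in $I_1$. They are independent Poisson variables with means $1$ and $2$. Put $S=2U+V$.

The expected number of intervals crossing an end of $I_1$ is $O(1/\ell)$. So is the expected number of overlapping pairs of intervals starting in $I_1$. When neither occurs, $c=(2U-V)/(S+1)$. Both sides of this equality are always bounded by $1$ in absolute value, so their means differ by $O(1/\ell)$.

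A Poisson variable $W$ with mean $\mu$ satisfies $E(W\psi(W))=\mu E\psi(W+1)$. Applying this to $U$ and to $V$, and then using Jensen's inequality with $ES=4$, gives

$$\lim_{\ell\to\infty}Ec=E\frac2{S+3}-E\frac2{S+2}=-E\frac{2}{(S+2)(S+3)}\le-\frac1{21}.$$

By stationarity $E\bar f=Ef_1$, so $\liminf_{\ell\to\infty}E\|\bar f-f_\rho\|_K^2\ge1/441$. No constant depending only on $\kappa$, $M$, $\beta$, $\|f_\rho\|_K$ and $\|u_\beta\|_\rho$ can therefore make (5) an upper bound. ∎

## 6. CONCLUSION

The error bound of [10] follows from identity (7), a variance inequality and a deterministic estimate of the residual. This route also gives explicit constants, allows every $\lambda>0$, and replaces the term $\lambda^{2\beta-5}A_n^2$ by $A_n^{\beta-1/2}$. The centering identity used in the original proof can be dropped when $\beta=1/2$ and for no larger $\beta$. Without it, (4) still holds with one additional term.
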